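# Chance-constrained games with elliptical rows under regular dependence: the sharp threshold exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider games with continuous payoffs, concave in each player's own strategy, in which each player faces a joint linear chance constraint with $K$ dependent elliptical rows. The existence theorem of Nguyen, Lisser and Singh prescribes one Archimedean copula for the constraint values at all decisions. We assume instead a single nonparametric inequality, called $\theta$-regularity, on the radii of the rows given their directions. The directions may be coupled arbitrarily, and the laws that are $\theta$-regular for some $\theta$ are weakly dense among all joint laws with the given rows. We also need a tail condition, met by the normal, Laplace, Kotz, and finite-mean $t$ and Pearson VII families. For every $\theta'>\theta$, the feasible sets are then convex when the risk $1-\alpha$ is at most $c_0K^{-\theta'}$, and a Nash equilibrium exists if they are nonempty. The constant $c_0$ depends only on $\theta$, $\theta'$, the dimension and bounds on the individual rows. The exponent $\theta$ is sharp for each of these families. With no assumption on the dependence there is no threshold, even for two normal rows. We also obtain a threshold, without a rate, when the radii are independent of the directions and follow an Archimax copula whose generator satisfies a condition at the upper endpoint.

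**Keywords** Chance-constrained game · Elliptical distribution · Nash equilibrium · Eventual convexity · Vector copula

**Mathematics Subject Classification** 90C15 · 90C25 · 91A10

## 1 Introduction

The equilibrium theorems of Nash [12], Debreu [4] and Fan [6] rest on the shape of the strategy sets, in practice on their convexity. Chance constraints entered game theory both as payoff criteria [17] and as restrictions on strategies [15]. In the second role they can destroy convexity. Henrion and Strugarek [9] showed that, for independent normal rows, convexity returns above a threshold on the confidence level. Equilibria at such levels were obtained by Peng et al. for independent rows that are normal [15] or mixtures of elliptical laws [16].

Dependence has been treated in two main ways. In the first, all the random data form one elliptical vector, which is analysed by a spherical-radial decomposition [18, 11]. The second uses copulas [10]. For a random matrix $V$, Cheng et al. [3] and Nguyen, Lisser and Singh [14] assume that $Vx$ has the same Archimedean copula for every decision $x$, and [14] deduces that an equilibrium exists. Later work allows a Gumbel–Hougaard copula whose parameter varies with $x$ [13, 20]. These assumptions prescribe infinitely many projections of one law, and they already fail for a typical jointly normal matrix. This leaves the question of which joint laws of elliptical rows admit a threshold, and of how high the threshold must be.

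We approach it by applying the copula idea to the *radii* of the rows, whose joint law does not involve the decision. Each row is transported radially to a standard normal vector, in the spirit of the vector copulas of Fan and Henry [7]. We require only that the log-density of the new radii, given the directions and relative to independence, has second derivative at least $-\theta$ in each variable. For rows satisfying a tail condition (Definition 2.2), we prove the following.

1. For every $\theta'>\theta$, the feasible set is convex when $1-\alpha\le c_0K^{-\theta'}$, with $c_0$ independent of $K$. Equilibria follow for continuous concave payoffs and nonempty feasible sets.
2. For every $\theta'<\theta$ and all large $K$, equilibria can fail to exist at a risk $1-\alpha\le K^{-\theta'}$. The critical exponent is therefore $\theta$, for heavy and light tails alike.
3. Normal rows with *any* coupling acquire a threshold once each row receives an arbitrarily small independent normal perturbation with covariance proportional to its own. For fixed bounds on the rows, this threshold does not depend on the dimension. Without the perturbation there may be no threshold.
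4. A threshold also exists for a class of Archimax copulas on the radii, when the radii are independent of the directions. The class contains all extreme-value copulas and the five Archimedean families of [14].

Our assumptions concern a different object from the copula assumption of [14], and we do not claim that they contain it. The proof of the first result compares the second derivative of the joint risk with that of the sum of the individual risks. The difference is controlled by a one-dimensional inequality of the same type as Wang's Harnack inequality [19]. The use of a lower bound on the Hessian of a log-density to express Gaussian smoothing goes back at least to Eldan and Lee [5].

Section 2 presents the model. Section 3 proves convexity and existence, Section 4 gives the counterexamples, and Section 5 concludes. Auxiliary proofs are in the appendices.

## 2 The model and preliminary results

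### 2.1 Chance-constrained game

Player $i\in\{1,\dots,n\}$ chooses $x^i$ in a convex compact set $S^i\subset\mathbb R^{d_i}$, $d_i\ge2$, subject to
$$\mathbb P(V^ix^i\le D^i)\ge\alpha_i .\tag{1}$$
Here $V^i$ is a random $K_i\times d_i$ matrix and $D^i$ is deterministic. Let $S^i_{\alpha_i}$ be the set of $x^i\in S^i$ satisfying (1). As in [14], the payoff $p_i(x)$ is the expected value of a random payoff. We call this a chance-constrained game (CCG).

**Definition 2.1** A profile $y\in\prod_iS^i_{\alpha_i}$ is a Nash equilibrium if $p_i(y)\ge p_i(x^i,y^{-i})$ for all $i$ and all $x^i\in S^i_{\alpha_i}$.

**Assumption 1.** *Each $S^i_{\alpha_i}$ is nonempty. Each $p_i$ is continuous on $\prod_jS^j$ and concave in $x^i$.*

When discussing one constraint we drop the index $i$, and write $V^k$ and $D^k$ for the $k$th row and right-hand side. Put
$$\varepsilon(x)=1-\mathbb P(Vx\le D),\qquad \varepsilon_k(x)=\mathbb P(V^k\cdot x>D^k),\qquad F_\alpha=\{x\in\mathbb R^d:\varepsilon(x)\le1-\alpha\}.$$

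### 2.2 Basic concepts and known results

An elliptical row has the representation [8]
$$V^k=\mu^k+R_k(\Sigma^k)^{1/2}U_k ,$$
where $\Sigma^k$ is positive definite, the *direction* $U_k$ is uniform on the unit sphere, and the *radius* $R_k$ is independent of $U_k$. We suppose that $R_k$ has a density proportional to $r^{d-1}g_k(r)$, and call $g_k$ the radial density.

**Definition 2.2** A radial density $g$, positive on $(0,\infty)$, is *admissible* if it is $C^1$ for large $r$ and there are $\delta\in(0,1]$ and $\Lambda\ge1$ such that
$$\omega(r)=-\frac{rg'(r)}{g(r)}-d-1$$
satisfies $\omega(r)\ge\delta$ and $\omega(r')\le\Lambda\omega(r)$ for all large $r$ and all $r'\in[r/2,2r]$.

The first inequality is a radial form of the $r$-decreasing property of [9]. The second excludes abrupt changes in the rate of decay.

**Table 1** Admissible radial densities.

| Family | $g(r)$ | $\omega(r)$ as $r\to\infty$ |
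|---|---|---|
| Normal | $e^{-r^2/2}$ | $\sim r^2$ |
| Laplace | $e^{-r}$ | $\sim r$ |
| Kotz type | $r^{2(N-1)}e^{-qr^{2s}}$ | $\sim 2qs\,r^{2s}$ |
| $t$, $\nu>1$ | $(1+r^2/\nu)^{-(d+\nu)/2}$ | $\to\nu-1$ |
| Pearson VII, $2N>d+1$ | $(1+r^2/m)^{-N}$ | $\to 2N-d-1$ |

**Assumption 2.** *Every $g_k$ belongs to a finite set $\mathcal G$ of admissible radial densities, $|(\Sigma^k)^{-1/2}\mu^k|\le M$, and $\Sigma^k$ has condition number at most $\kappa$.*

For a given model, $M$ and $\kappa$ always exist. We name them in order to state what the constants depend on.

Let $\chi(t)\propto t^{d-1}e^{-t^2/2}$ be the density of the norm of a standard normal vector in $\mathbb R^d$, and let $Q(t)=\int_t^\infty\chi$. The *score* $Z_k$ is the increasing function of $R_k$ that has density $\chi$. Then $W^k=Z_kU_k$ is standard normal. Joint laws of $V$ with the given rows correspond one-to-one to couplings $W=(W^1,\dots,W^K)$ of standard normal vectors. Write $Z=(Z_k)_k$ and $U=(U_k)_k$.

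**Definition 2.3** Let $\theta>0$. The law of $V$ is *$\theta$-regular* if, given $U=u$, the vector $Z$ has a density $\Gamma(z,u)\prod_k\chi(z_k)$, where $\Gamma(\cdot,u)$ is positive and $C^2$ on $(0,\infty)^K$ and
$$\frac{\partial^2}{\partial z_k^2}\log\Gamma(z,u)\ge-\theta,\qquad k=1,\dots,K.\tag{2}$$

No upper bound and no bound on mixed derivatives is imposed. The joint law of the directions may be singular.

**Proposition 2.1**

1. *If $W$ has a positive $C^2$ density $f$ with $\nabla^2_{w^k}\log f\succeq-(1+\theta)I$ for every $k$, the law is $\theta$-regular. In particular, every nondegenerate jointly normal $V$ is $\theta$-regular for some $\theta$.*
2. *Let $\tilde W$ be any coupling of standard normal vectors. Let $G^1,\dots,G^K$ be standard normal, independent of each other and of $\tilde W$, and let $0<\rho<1$. Then*
$$W^k=\sqrt\rho\,\tilde W^k+\sqrt{1-\rho}\,G^k\tag{3}$$
*defines a $\theta$-regular law with $\theta=\rho/(1-\rho)$.*
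3. *The laws that are $\theta$-regular for some $\theta$ are weakly dense among all joint laws with the given rows.*

*Proof.* In polar coordinates, $\Gamma(\cdot,u)$ is proportional to $f(z_1u_1,\dots,z_Ku_K)e^{|z|^2/2}$. This gives 1. Under (3), $f(w)e^{|w|^2/(2(1-\rho))}$ is a Laplace transform, hence smooth and log-convex, which gives 2. For 3, let $\rho\to1$ and use the continuity of the map $W^k\mapsto V^k$. □

**Definition 2.4** ([1, 2]) An *Archimax copula* is a copula of the form $\psi^{-1}(\ell(\psi(v_1),\dots,\psi(v_K)))$, where $\psi$ is a convex strict Archimedean generator and $\ell$ is a stable tail dependence function.

We use only that $\ell$ is convex, nondecreasing, positively homogeneous, and equal to $1$ at the coordinate unit vectors. Archimedean copulas correspond to $\ell(y)=\sum_k y_k$, and extreme-value copulas to $\psi=-\log$.

**Proposition 2.2** ([4, 6]) *A game with finitely many players has a Nash equilibrium if its strategy sets are nonempty, compact and convex, and its payoffs are continuous and concave in the player's own strategy.*

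## 3 Existence of Nash equilibrium

**Theorem 3.1** *Let $0<\theta<\theta'$. There is $c_0=c_0(\theta,\theta',d,\mathcal G,M,\kappa)>0$ with the following property. For every $K$, every $\theta$-regular $V$ satisfying Assumption 2, and every $D$, the set $F_\alpha$ is closed and convex whenever*
$$1-\alpha\le c_0K^{-\theta'}.$$

In the proof, $c$ and $C$ denote positive constants that depend only on the arguments of $c_0$ and on auxiliary exponents chosen from them. The notation $A\asymp B$ means $cB\le A\le CB$. We take $\delta$ and $\Lambda$ common to $\mathcal G$. For a row with radius $R$, put
$$h(y)=\mathbb P(Ry>1),\qquad \bar h(y)=\mathbb E\,h(sy),\qquad \omega_y=\omega(1/y),$$
where $s$ is one coordinate of a uniform unit vector. Note that $h=0$ on $(-\infty,0]$. The proof uses three lemmas.

**Lemma 3.1** *For an admissible radial density there is $y_0\in(0,1)$ such that, on $(0,y_0]$,*
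$$yh''=\omega_yh',\qquad yh'\ge(1+\delta)h,\qquad yh'\asymp\omega_yh,\qquad \omega_y\le C\log(1/h),\qquad \bar h\ge c\,\omega_y^{-(d-1)/2}h .$$
*Consequently $h(sy)\le s^{1+\delta}h(y)$ for $0\le s\le1$, and $h\le C_\eta\bar h^{1-\eta}$ for every $\eta\in(0,1)$.*

*Proof.* See Appendix A. □

**Lemma 3.2** *Let $f>0$ be $C^2$ on $[t-1,t+1]$ with $(\log f)''\ge-B$, where $B\ge0$, and let $0<\eta<1$. Then*
$$f(t)+|f'(t)|\le C_B\int_{t-1}^{t+1}f,\tag{4}$$
$$f(t)\le C_{B,\eta}\Big(\int_t^{t+1}f\Big)^{1-\eta}\Big(\int_{t-1}^tf\Big)^{\eta}.\tag{5}$$

*Proof.* See Appendix B. □

**Lemma 3.3** *Let $\theta/(1+\theta)<\gamma<1$. For every sufficiently small $\lambda>0$ there are $C$ and $t_*$, depending only on $d,\theta,\gamma,\lambda$, with the following property. If $b:(1,\infty)\to[0,1]$ is such that $e^{\theta t^2/2}b(t)$ is log-convex and $\int_1^\infty b\chi\le\pi$, then*
$$\sup_{|t'-t|\le1}b(t')\le C\big(\pi\,Q(t)^{-\gamma}\big)^{\lambda}\qquad\text{for all }t\ge t_* .$$

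*Proof.* See Appendix C. □

*Proof of Theorem 3.1.* We first fix the exponents. Choose $\gamma$ with $\theta<\gamma/(1-\gamma)<\theta'$. Choose $\lambda\le\delta/6$ such that Lemma 3.3 holds with exponent $2\lambda$. Finally, choose $\eta\in(0,\lambda]$ so small that
$$\gamma\lambda+3\eta\le\theta'\big((1-\gamma)\lambda-2\eta\big).\tag{6}$$
Put $\varepsilon_0=c_0K^{-\theta'}$, with $c_0$ small.

**Step 1: reduction to a segment.** Let $x\neq0$ satisfy $\varepsilon(x)\le2\varepsilon_0<1/2$. Each row is symmetric about $\mu^k$, so $D^k>\mu^k\cdot x$. Define
$$a_k=\frac{(\Sigma^k)^{1/2}x}{D^k-\mu^k\cdot x}.$$
Row $k$ is violated exactly when $R_k\,U_k\cdot a_k>1$. Hence $\bar h_k(|a_k|)=\varepsilon_k\le2c_0$. Since $\bar h_k$ is positive and nondecreasing on $(0,\infty)$, taking $c_0$ small makes all $|a_k|$ uniformly small. In particular we may assume $|a_k|\le y_0$ and $M|a_k|\le\delta/8$. The bound $|\mu^k\cdot x|\le M|a_k|(D^k-\mu^k\cdot x)$ then gives $D^k>0$.

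Thus either $F_\alpha\subset\{0\}$, and there is nothing to prove, or $D>0$. In the second case $\mathbb P(V^k\cdot x=D^k)=0$ for all $x$ and $k$. So $\varepsilon$ is continuous and $F_\alpha$ is closed. Also $\varepsilon(rx)\le\varepsilon(x)$ for $0\le r\le1$. It suffices to prove:

$(\ast)$ *$\varepsilon$ is convex on every segment that avoids the origin and on which $\varepsilon\le2\varepsilon_0$.*

Indeed, let $x,x'\in F_\alpha$. If $0\in[x,x']$, then $[x,x']\subset F_\alpha$ by monotonicity along rays. Otherwise consider $r\mapsto\max_{[rx,rx']}\varepsilon$ on $[0,1]$. This function is continuous and vanishes at $0$. By $(\ast)$ it takes no value in $(1-\alpha,2\varepsilon_0]$. Its value at $r=1$ is therefore at most $1-\alpha$.

Fix a segment as in $(\ast)$, parametrized by arc length with unit direction $e$. Dots denote derivatives along it, and $v=1/|x|$ at the current point $x$.

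**Step 2: a single row.** We omit the index $k$. With $m=\mu\cdot e/(D-\mu\cdot x)$,
$$\dot a=\frac{\Sigma^{1/2}e}{D-\mu\cdot x}+ma,\qquad \ddot a=2m\dot a .$$
Since $|\mu\cdot e|\le M|\Sigma^{1/2}e|$ and $M|a|\le1/2$,
$$|m|\le2M|\dot a|,\qquad |\dot a|/|a|\asymp v.\tag{7}$$
Lemma 3.1 gives $y\bar h''\ge\delta\bar h'$ and $y\bar h'\ge\bar h$. Split $\dot a$ into components parallel and orthogonal to $a$. Evaluating the derivatives of $\bar h$ at $|a|$, we get
$$\ddot\varepsilon_k=\bar h''|\dot a_\parallel|^2+\frac{\bar h'}{|a|}\big(|\dot a_\perp|^2+a\cdot\ddot a\big)\ge\frac{\bar h'}{|a|}(\delta-4M|a|)|\dot a|^2\ge c\,v^2\varepsilon_k.\tag{8}$$

Now put
$$q_k=h_k(U_k\cdot a_k),\qquad s_k=\frac{U_k\cdot a_k}{|a_k|},\qquad \Delta_k=|\ddot q_k|+\frac{\dot q_k^2}{q_k},$$
with $\Delta_k=0$ when $s_k\le0$. Then $\mathbb Eq_k=\varepsilon_k$. For $y=s_k|a_k|>0$, Lemma 3.1 and (7) give
$$\Delta_k\le\Big(h''+\frac{h'^2}{h}+4Mh'\Big)(y)\,|\dot a|^2\le C\,\frac{\omega_y^2h(y)}{y^2}\,|\dot a|^2\le Cv^2s_k^{-2}q_k^{1-\eta}.\tag{9}$$
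By our choice of $\lambda$ and $\eta$, we have $(1+\delta)(1-\eta-\gamma\lambda)\ge1+2\lambda$. Lemma 3.1 therefore also yields
$$s_k^{-2}q_k^{1-\eta-\gamma\lambda}\le C\,s_k^{-(1-2\lambda)}\,\varepsilon_k^{1-2\eta-\gamma\lambda}.\tag{10}$$
Since $\mathbb E[s_k^{-p};s_k>0]<\infty$ for $p<1$, the mean $\mathbb E\Delta_k$ is bounded on the segment.

**Step 3: the second derivative of the joint risk.** Row $k$ is violated exactly when $Q(Z_k)<q_k$. To keep all thresholds finite, take $\iota>0$ with $K\iota\le\varepsilon$ on the segment, and set
$$t_k=Q^{-1}(q_k+\iota),\qquad L=\mathbb P(Z_k>t_k\text{ for some }k\mid U).$$
Then $\varepsilon\le\mathbb EL\le\varepsilon+K\iota\le2\varepsilon$. It suffices to show that $\mathbb EL$ is convex and to let $\iota\to0$. For small $c_0$, all $t_k$ exceed $\max(t_*,3)$ and satisfy $\chi(t_k)\ge Q(t_k)\ge q_k$.

Fix $U$. Let $\nu_{-k}$ and $\nu_{-kl}$ be the products of the measures $\chi(z_j)dz_j$ over $j\ne k$ and over $j\ne k,l$. Let $B_k$ be the set where $z_l>t_l$ for some $l\neq k$. Define
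$$I_k(t)=\int\Gamma|_{z_k=t}\,d\nu_{-k},\qquad J_k(t)=\int_{B_k}\Gamma|_{z_k=t}\,d\nu_{-k},$$
$$\Gamma_{kl}=\int_{\{z_j\le t_j,\ j\ne k,l\}}\Gamma|_{z_k=t_k,\,z_l=t_l}\,d\nu_{-kl}.$$
By (4), $\Gamma$ and $|\partial_k\Gamma|$ are bounded, locally uniformly in $z_k>1$, by an integral of $\Gamma$ over $z_k$. Applying (4) twice gives the same kind of bound for $\Gamma$ in two coordinates. By dominated convergence, $L$ is a $C^2$ function of $(q_1,\dots,q_K)$. Since $dt_k/dq_k=-1/\chi(t_k)$,
$$\ddot L=\sum_k\Big[(I_k-J_k)(t_k)\,\ddot q_k-(I_k'-J_k')(t_k)\frac{\dot q_k^2}{\chi(t_k)}\Big]-\sum_{k\ne l}\Gamma_{kl}\dot q_k\dot q_l.\tag{11}$$
This holds almost everywhere on the segment, and $\dot L$ is absolutely continuous. Indeed, $h_k'$ is absolutely continuous on $(-\infty,y_0]$, and $U_k\cdot a_k$ is a linear-fractional, hence monotone, function of the parameter.

Write $\mathbb E_k$ for expectation given $U_k$, and note that $q_k$ and $t_k$ depend on $U$ only through $U_k$. As $Z_k$ is independent of $U_k$, we have $\mathbb E_kI_k(t)=1$ for almost every $t$. The domination from (4) makes this function $C^1$ on $(1,\infty)$. So, for all $t>1$,
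$$\mathbb E_kI_k(t)=1,\qquad \mathbb E_kI_k'(t)=0,\qquad \mathbb E_k|I_k'(t)|\le C.\tag{12}$$
In the last sum of (11) we use
$$2|\dot q_k\dot q_l|\le\dot q_k^2\frac{\chi(t_l)}{\chi(t_k)}+\dot q_l^2\frac{\chi(t_k)}{\chi(t_l)}.$$
By (12), the terms of (11) containing $I_k$ have total mean $\sum_k\ddot\varepsilon_k$. The remaining terms are bounded in absolute value by $\sum_k\Delta_kX_k$, where
$$X_k=J_k(t_k)+|J_k'(t_k)|+\sum_{l\ne k}\Gamma_{kl}\,\chi(t_l).$$

**Step 4: the effect of the other rows.** Let
$$b_k(t)=\mathbb E_kJ_k(t)=\mathbb P(B_k\mid Z_k=t,U_k),\qquad \pi_k=\mathbb P(B_k\mid U_k).$$
Then $\int b_k\chi=\pi_k$ and $\mathbb E\pi_k\le2\varepsilon$, and $b_k\le1$ on $(1,\infty)$ by (12). The set $B_k$ does not depend on $z_k$. By (2) and Hölder's inequality, $e^{\theta t^2/2}b_k(t)$ is therefore log-convex. Lemma 3.3 gives
$$b_k^*:=\sup_{|t-t_k|\le1}b_k(t)\le C\big(\pi_kq_k^{-\gamma}\big)^{2\lambda}.$$
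By (4), $\mathbb E_k\big[J_k(t_k)+|J_k'(t_k)|\big]\le Cb_k^*$.

For the mixed terms, apply (5) at $t_l$ to $z_l\mapsto\Gamma\,\chi(z_l)$. Its logarithm has second derivative at least $-\theta-d$ on $[1,\infty)$. Integrating over the other variables and using Hölder's inequality,
$$\mathbb E_k[\Gamma_{kl}\chi(t_l)]\le C\,P_l^{1-\eta}P_0^{\eta}.$$
Here, given $Z_k=t_k$ and $U_k$, $P_l$ is the probability that $l$ is the only index $j\ne k$ with $Z_j>t_j$, and $P_0\le1$ is the probability that there is no such index. These events are disjoint, so $\sum_{l\ne k}P_l\le b_k^*$. Hence $\sum_{l\ne k}P_l^{1-\eta}\le K^\eta(b_k^*)^{1-\eta}$. Since $b_k^*\le1$ and $\eta\le1/2$,
$$\mathbb E_kX_k\le CK^\eta(b_k^*)^{1/2}\le CK^\eta\,\pi_k^\lambda\,q_k^{-\gamma\lambda}.\tag{13}$$

**Step 5: summation.** Combine (9), (10) and (13). Hölder's inequality with exponents $1/\lambda$ and $1/(1-\lambda)$ gives $\mathbb E[\pi_k^\lambda s_k^{-(1-2\lambda)};s_k>0]\le C\varepsilon^\lambda$. Hence
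$$\mathbb E[\Delta_kX_k]\le Cv^2K^\eta\,\varepsilon^\lambda\,\varepsilon_k^{1-2\eta-\gamma\lambda}.$$
Together with (12), this shows that $\mathbb E|\ddot L|$ is bounded on the segment. By Fubini's theorem, $\mathbb E\ddot L$ is the distributional second derivative of the continuous function $\mathbb EL$.

Let $\bar\varepsilon=\sum_k\varepsilon_k\ge\varepsilon$. For $0<p<1$ we have $\sum_k\varepsilon_k^{1-p}\le K^p\bar\varepsilon^{1-p}\le\bar\varepsilon\,(K/\varepsilon)^p$. With (8) and (6), we obtain
$$\mathbb E\ddot L\ge v^2\bar\varepsilon\Big(c-CK^{\gamma\lambda+3\eta}\varepsilon^{(1-\gamma)\lambda-2\eta}\Big)\ge v^2\bar\varepsilon\Big(c-C(2c_0)^{(1-\gamma)\lambda-2\eta}\Big).$$
This is positive for small $c_0$, which proves $(\ast)$. □

**Corollary 3.1** *Let $V^k=\mu^k+(\Sigma^k)^{1/2}W^k$, with $W$ given by (3) for an arbitrary coupling $\tilde W$, and let $M,\kappa$ be as in Assumption 2. For every $\theta'>\rho/(1-\rho)$, the set $F_\alpha$ is convex when $1-\alpha\le c_0K^{-\theta'}$, where $c_0=c_0(\rho,\theta',M,\kappa)$ does not depend on $d$.*

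*Proof.* It is enough to prove convexity in each plane through the origin. Let the columns of a $d\times2$ matrix $E$ be an orthonormal basis of the plane. Then
$$E^TV^k=E^T\mu^k+(E^T\Sigma^kE)^{1/2}O_kW^k,\qquad O_k=(E^T\Sigma^kE)^{-1/2}E^T(\Sigma^k)^{1/2}.$$
The rows of $O_k$ are orthonormal, so the vectors $O_kW^k$ have the form (3) in dimension two. The bounds $M$ and $\kappa$ still hold. Apply Proposition 2.1 and Theorem 3.1 with $d=2$. □

The next result allows the radii to be tail dependent.

**Theorem 3.2** *Let Assumption 2 hold. Suppose that $(R_1,\dots,R_K)$ is independent of $U$ and has an Archimax copula. Suppose that $\phi(q)=\psi(1-q)$ is $C^2$ for small $q>0$ and that $q\phi''(q)/\phi'(q)$ has a finite limit as $q\to0$. Then, whatever the joint law of the directions, there is $\varepsilon_0>0$ such that $F_\alpha$ is closed and convex whenever $1-\alpha\le\varepsilon_0$.*

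*Proof.* See Appendix D. □

The limit equals $0$ for the independent, Frank and Clayton generators. For the Gumbel–Hougaard and Joe generators it equals the parameter minus one.

**Theorem 3.3** *Consider a CCG satisfying Assumption 1. Suppose that the constraint and the level $\alpha_i$ of each player satisfy the hypotheses of Theorem 3.1 or of Theorem 3.2. Then the game has a Nash equilibrium.*

*Proof.* Each $S^i_{\alpha_i}=S^i\cap F_{\alpha_i}$ is nonempty, compact and convex. Apply Proposition 2.2. □

## 4 Nonexistence of Nash equilibrium

**Lemma 4.1** *Let $x_0$ have second coordinate zero, and let $x_\pm=x_0\pm\tau e_2$ with $\tau>0$. If $\varepsilon(x_\pm)\le1-\alpha<\varepsilon(x_0)$, there is a two-player zero-sum CCG with bilinear payoffs, in which both players have this constraint, that satisfies Assumption 1 and has no Nash equilibrium.*

*Proof.* Take $S^1=S^2=[x_-,x_+]$ and $p_1=-p_2=(x^1\cdot e_2)(x^2\cdot e_2)$. Since $x_0$ is infeasible, at every feasible profile one player has a negative payoff. That player obtains a positive payoff by moving to $x_+$ or $x_-$. □

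We first show that some assumption on the dependence is necessary.

**Proposition 4.1** *There is a fixed pair of standard normal rows in $\mathbb R^2$ such that, with $D=(1,1)$, Lemma 4.1 applies at levels arbitrarily close to $1$.*

*Proof.* Let $X$ be standard normal in $\mathbb R^2$, and let $E$ be the event that $\lfloor|X_1|\rfloor$ is odd. Put $V^1=X$, and put $V^2=-X$ on $E$ and $V^2=X$ otherwise. Since $E$ is invariant under $X\mapsto-X$, the row $V^2$ is standard normal and
$$\varepsilon(x)=\mathbb P(X\cdot x>1)+\mathbb P(X\cdot x>1,\ E).$$
Let $j$ be an odd positive integer. For $x=(1,\tau)/j$, the risk equals $\mathbb E\,H(j-\tau X_2)$, where $H(t)=\mathbb P(X_1>t)+\mathbb P(X_1>t,E)$. The function $H$ is Lipschitz. Its left and right derivatives at $j$ are $-\varphi(j)$ and $-2\varphi(j)$, where $\varphi$ is the normal density. Hence
$$\varepsilon\big((1,\tau)/j\big)=H(j)-\frac{\varphi(j)}{\sqrt{2\pi}}|\tau|+o(\tau)\qquad(\tau\to0).$$
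Lemma 4.1 applies with some $1-\alpha<H(j)$, and $H(j)\to0$. □

**Theorem 4.1** *Fix $d\ge2$, an admissible radial density $g$, and $0<\theta'<\theta$. For every sufficiently large $K$ there are a $\theta$-regular matrix with $K$ rows, each with $\mu^k=0$, $\Sigma^k=I$ and $g_k=g$, a vector $D>0$, and a level with $1-\alpha\le K^{-\theta'}$, such that Lemma 4.1 applies. In particular, $F_\alpha$ is not convex and the corresponding game has no Nash equilibrium.*

*Proof.* The idea is to arrange the rows in clusters. On rare events, the violation probability of a cluster is nearly saturated and is therefore concave in the decision. We couple the clusters so that these events carry almost all of the risk.

Put $\gamma_0=\theta/(1+\theta)$. Choose $\xi\in(0,\gamma_0)$ with $(\gamma_0-\xi)/(1-\gamma_0+\xi)>\theta'$, and define $T$ by $K=e^{(1-\gamma_0+\xi)T^2/2}$. Constants below do not depend on $T$, and $A\approx B$ means $A=Be^{o(T^2)}$. The clustered rows will share one uniform direction $U_0$ and have right-hand side $1$. Given $U_0=u$, such a row is violated at $x$ when its score exceeds $t(u,x)=Q^{-1}(h(u\cdot x))$, with $Q^{-1}(0)=\infty$.

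**Step 1: three decisions.** Define $y$ by $h(y)=Q(T)$, and let $\sigma^2=\delta/(100\,\omega_y)$. By Lemma 3.1, $c/T\le\sigma\le1/10$. Put
$$x_0=ye_1,\qquad x_\pm=y(e_1\pm\sigma e_2),\qquad \Omega=\{u:|u|=1,\ u_1\ge1-\sigma^2,\ u_2\ge\sigma/2\}.$$
Then $\mathbb P(U_0\in\Omega)\ge c\sigma^{d-1}\approx1$. On $[y/2,2y]$, the derivative of $\log h$ with respect to the logarithm of its argument is $\asymp\sigma^{-2}$. Hence $h(u\cdot x)\le CQ(T)$ for all unit $u$ and $x\in\{x_0,x_\pm\}$, and $cQ(T)\le h(u\cdot x_0)\le Q(T)$ on $\Omega$. On $\Omega$ we also have $u\cdot x_-\le(1-\sigma^2/2)\,u\cdot x_0$, so $h(u\cdot x_-)\le e^{-c}h(u\cdot x_0)$. Since $\chi(t)/Q(t)\sim t$, for large $T$ we get $t(u,x)\ge T-1$ at all three decisions and for all $u$, and
$$T\le t(u,x_0)\le T+1,\qquad t(u,x_-)\ge t(u,x_0)+c/T\qquad(u\in\Omega).\tag{14}$$

**Step 2: one cluster.** Let $Z_0$ have density $\chi$, and let $Y$ be $Z_0$ plus an independent centred normal variable of variance $1/\theta$. Both are independent of $U_0$. Completing the square shows that $Y$ has density $\asymp w^{d-1}e^{-\gamma_0w^2/2}$ for large $w$. Given $Y=w$, the density of $Z_0$ is proportional to $\chi(z)e^{-\theta(z-w)^2/2}$. For $w\in[T,T+1]$ and $z\ge T$, its logarithmic derivative is at most $-T/2$.

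Put $\varrho_x(w,u)=\mathbb P(Z_0>t(u,x)\mid Y=w)$. By (14), uniformly on $[T,T+1]\times\Omega$,
$$\varrho_{x_0}\approx e^{-(1-\gamma_0)T^2/2},\qquad \varrho_{x_-}\le(1-c_1)\varrho_{x_0},$$
with a constant $c_1\in(0,1)$. The values of $\varrho_{x_0}$ on this set lie in $O(T^2)$ dyadic intervals. So there is a subset $A_+$ on which $\bar\varrho\le\varrho_{x_0}\le2\bar\varrho$ for some $\bar\varrho$, and for which $\mathbb P((Y,U_0)\in A_+)\approx e^{-\gamma_0T^2/2}$. Let $A$ be the union of $A_+$ and its image under $u_2\mapsto-u_2$. Put
$$\pi=\mathbb P((Y,U_0)\in A)\approx e^{-\gamma_0T^2/2},\qquad m=\Big\lceil\frac{2}{c_1\bar\varrho}\Big\rceil\approx e^{(1-\gamma_0)T^2/2},\qquad G_x=1-(1-\varrho_x)^m .$$
On $A_+$ we have $(1-\varrho_{x_-})^m\ge(1+c_1\varrho_{x_0})^m(1-\varrho_{x_0})^m\ge3(1-\varrho_{x_0})^m$, and $m\varrho_{x_0}$ is bounded. Using $G_{x_+}\le1$ on $A_+$, and symmetry on its mirror image, we obtain
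$$2G_{x_0}-G_{x_+}-G_{x_-}\ge(1-\varrho_{x_0})^m\ge c_2>0\qquad\text{on }A.\tag{15}$$

**Step 3: the coupling.** Take $N=\lfloor K/m\rfloor\approx e^{\xi T^2/2}$ clusters of $m$ rows. Let $B(u)=(-\infty,0]\cup\{w:(w,u)\in A\}$. If $Y\notin B(U_0)$, set $Y_1=\dots=Y_N=Y$. Otherwise draw $Y_1,\dots,Y_N$ independently from the law of $Y$ conditioned on the set $B(U_0)$. Each $Y_j$ then has the law of $Y$ and is independent of $U_0$.

Given all these variables, draw the scores independently. Those of cluster $j$ have the law of $Z_0$ given $Y=Y_j$. Each score has density $\chi$ and is independent of $U_0$, so the rows have the required law.

The function $e^{\theta|z|^2/2}\Gamma(z,u)$ is a Laplace transform in $z$. It is finite almost everywhere on the open orthant, hence everywhere there by convexity. It is therefore smooth and log-convex, and the law is $\theta$-regular.

**Step 4: the risk.** Fix $x\in\{x_0,x_\pm\}$. Let $E_j$ be the event that $(Y_j,U_0)\in A$ and some row of cluster $j$ is violated. Then $\mathbb P(E_j)=\mathbb E[G_x;A]$, where the expectation is over $(Y,U_0)$. The pairwise intersections have total probability at most
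$$N^2\,\frac{\mathbb P(Y\ge T)^2}{\mathbb P(Y\le0)}=o(N\pi),$$
because $\xi<\gamma_0$.

Choose $\beta\in(0,1)$ with $\gamma_0\beta^2>\gamma_0-\xi$. Suppose that a row of cluster $j$ is violated and $(Y_j,U_0)\notin A$. Then either $Y_j\le\beta T$ or $Y_j=Y>\beta T$. The probability that this happens for some row is at most
$$Nm\,Q(T-1)\,e^{-\theta((1-\beta)T-1)^2/2}+\mathbb P(Y>\beta T)=o(N\pi),$$
where we used $m\,Q(T-1)\approx\pi$. Consequently
$$\varepsilon(x)=N\,\mathbb E[G_x;A]+o(N\pi).$$
By symmetry $\varepsilon(x_+)=\varepsilon(x_-)$. For large $K$, (15) now gives
$$\varepsilon(x_\pm)<\varepsilon(x_0)\le2N\pi\approx e^{-(\gamma_0-\xi)T^2/2},$$
and $2N\pi\le K^{-\theta'}$ by the choice of $\xi$. Choose $1-\alpha$ strictly between $\varepsilon(x_\pm)$ and $\varepsilon(x_0)$. Finally, add $K-Nm$ independent rows with right-hand sides so large that $x_\pm$ remain feasible. This preserves $\theta$-regularity. □

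**Remark 4.1** Fix $\theta,d,\mathcal G,M,\kappa$, and consider all CCGs satisfying Assumptions 1 and 2 whose constraints are $\theta$-regular with $K$ rows. Let $\varepsilon^*(K)$ be the supremum of the numbers $r$ such that every such game with $\max_i(1-\alpha_i)\le r$ has an equilibrium. Theorems 3.3 and 4.1 give
$$\varepsilon^*(K)=K^{-\theta+o(1)}\qquad(K\to\infty).$$

## 5 Conclusion

For admissible elliptical rows, equilibria at high confidence levels do not require a prescribed copula for the constraint values. Under Assumption 1, the one-sided bound (2) is enough, and its constant $\theta$ is exactly the exponent of the worst-case critical risk. We have not optimized $c_0$, which depends on the dimension except in Corollary 3.1. The behaviour at $\theta'=\theta$, and the order of the threshold in Theorem 3.2, remain open.

## Appendices

### Appendix A: Proof of Lemma 3.1

For small $y$, $h'(y)$ is proportional to $y^{-d-1}g(1/y)$, so $yh''=\omega_yh'$. Thus $y^{-\delta}h'(y)$ is nondecreasing, and integration gives $(1+\delta)h\le yh'$.

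For $1/2\le s\le1$, admissibility gives $s^{\Lambda\omega_y}\le h'(sy)/h'(y)\le s^{\omega_y/\Lambda}$. As $h'$ is increasing, $h(y)$ lies between $y\int_{1/2}^1h'(sy)\,ds$ and twice this quantity. Hence $h\asymp yh'/(1+\omega_y)\asymp yh'/\omega_y$. It follows that
$$\log\frac1{h(y)}\ge\log\frac{h(2y)}{h(y)}\ge c\,\omega_y .$$
On the spherical cap $1-s\le\delta/(2\omega_y)$ we have $h(sy)\ge c\,h(y)$. This cap has probability at least $c\,\omega_y^{-(d-1)/2}$, which proves the bound on $\bar h$.

The first consequence follows by integrating $yh'\ge(1+\delta)h$. The second follows from $\bar h\ge c\,h\,(\log(1/h))^{-(d-1)/2}$. □

### Appendix B: Proof of Lemma 3.2

Let $p=f'(t)/f(t)$. Then $f(t+s)\ge e^{-B/2}f(t)e^{ps}$ for $|s|\le1$. Since $\int_{-1}^1e^{ps}ds\ge2+p^2/3\ge1+|p|$, we get (4). Jensen's inequality on $[0,\eta]$ and on $[0,1-\eta]$ gives
$$\int_0^1e^{ps}ds\ge\eta\,e^{p\eta/2},\qquad\int_0^1e^{-ps}ds\ge(1-\eta)\,e^{-p(1-\eta)/2}.$$
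Raise these inequalities to the powers $1-\eta$ and $\eta$ and multiply them. The exponentials cancel, and (5) follows. □

### Appendix C: Proof of Lemma 3.3

Put $\theta_1=\theta/(1-\lambda)$ and $\gamma_1=\theta_1/(1+\theta_1)$. For small $\lambda$ we have $\gamma_1<\gamma$. Given $1<s<t$, write $t=\lambda s+(1-\lambda)s'$. Log-convexity and $b(s')\le1$ give
$$b(t)\le b(s)^\lambda e^{\theta\lambda(1-\lambda)(s'-s)^2/2}=\Big(b(s)\,e^{\theta_1(t-s)^2/2}\Big)^\lambda .$$
For large $t$, integrate the resulting lower bound for $b(s)$ against $\chi$ over $[\gamma_1t,\gamma_1t+1]$. The identity
$$s^2+\theta_1(t-s)^2=\gamma_1t^2+(1+\theta_1)(s-\gamma_1t)^2$$
yields $\pi\ge c\,b(t)^{1/\lambda}e^{-\gamma_1t^2/2}$. Finally, $e^{\gamma_1(t+1)^2/2}\le Q(t)^{-\gamma}$ for large $t$, because $\log Q(t)\sim-t^2/2$ and $\gamma_1<\gamma$. □

### Appendix D: Proof of Theorem 3.2

Steps 1 and 2 of the proof of Theorem 3.1 do not involve the dependence. We keep their notation and prove $(\ast)$. Here $K$ is fixed, and $o(1)$ refers to $\varepsilon_0\to0$.

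**An estimate for one row.** On $\{s_k>0\}$, let $\xi_k=\omega_{U_k\cdot a_k}|U_k\cdot\dot a_k|/|\dot a_k|$. We claim that there is $\beta>0$, independent of the segment, such that
$$\mathbb E[q_k;\ \xi_k\le\beta]\le\frac{\varepsilon_k}{8K}.\tag{16}$$
Write $y=|a_k|$, $s=s_k$ and $\omega=\omega_y$. Lemma 3.1, applied separately for $s\ge1/2$ and $s\le1/2$, gives
$$q_k\le2s\,e^{-c\omega(1-s)}h(y)\quad(s>0),\qquad h(y)\le C\omega^{(d-1)/2}\varepsilon_k .$$
Since $\mathbb Ee^{-c\omega(1-s)}\le C\omega^{-(d-1)/2}$, the region $s\le s_0$ contributes at most $Cs_0\varepsilon_k$.

On $s>s_0$, admissibility gives $\omega_{sy}\ge c(s_0)\omega$. There, $\xi_k\le\beta$ confines $U_k$ to an equatorial band of width $w=C(s_0)\beta/\omega$. Such a band meets a cap of radius $r$ in measure at most $Cwr^{d-2}$. As $1-s=|U_k-a_k/y|^2/2$, the integral of $e^{-c\omega(1-s)}$ over the band is at most $Cw\,\omega^{-(d-2)/2}$. This region thus contributes at most $C(s_0)\beta\,\omega^{-1/2}\varepsilon_k$. Recall that $\omega\ge\delta$. Choosing $s_0$ and then $\beta$ proves (16).

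**The copula.** Given $U$, the probability of a violation is $\phi^{-1}(\ell(\phi(q_1),\dots,\phi(q_K)))$. In this expression, replace $q_k$ by $\tilde q_k=q_k+\iota$. Also replace $\ell(y)$ by $\mathbb E\,\ell(\zeta_1y_1,\dots,\zeta_Ky_K)$, where the $\zeta_k$ are independent, have mean one, and have smooth densities supported near $1$. The new $\ell$ is smooth on the open orthant and keeps the properties listed after Definition 2.4. Call the result $L$. It suffices to show that $\mathbb EL$ is convex for all small $\iota$, with $\varepsilon_0$ independent of both approximations.

The properties of $\ell$ and the convexity of $\phi$ give $\max_k\tilde q_k\le L\le\sum_k\tilde q_k=o(1)$. They also give
$$w_k:=\partial_k\ell\cdot\frac{\phi'(\tilde q_k)}{\phi'(L)}\in[0,1].$$
By l'Hôpital's rule, $q\phi'(q)/\phi(q)$ has a finite positive limit at $0$. Euler's identity for $\ell$ then yields $\sum_kw_k\tilde q_k=(1+o(1))L$. Since $\mathbb EL\ge\bar\varepsilon/K$, where $\bar\varepsilon=\sum_k\varepsilon_k$, for small $\iota$ we have
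$$\sum_k\mathbb E[w_kq_k]\ge\frac{\bar\varepsilon}{4K}.\tag{17}$$

Now differentiate $\phi(L)=\ell(\phi(\tilde q_1),\dots,\phi(\tilde q_K))$. We get $\dot L=\sum_kw_k\dot q_k$, and convexity of $\ell$ gives
$$\ddot L\ge\sum_kw_k\Big(\ddot q_k+\frac{\phi''}{\phi'}(\tilde q_k)\,\dot q_k^2\Big)-\frac{\phi''}{\phi'}(L)\,\dot L^2\ge\sum_kw_k\Big(\ddot q_k-o(1)\frac{\dot q_k^2}{\tilde q_k}\Big).$$
The last step uses $\dot L^2\le(\sum_kw_k\tilde q_k)(\sum_kw_k\dot q_k^2/\tilde q_k)$ and the assumed limit of $q\phi''/\phi'$.

Terms with $s_k<0$ vanish. For the others, Lemma 3.1 gives $h'^2/h\asymp h''\asymp\omega_y^2h/y^2$ at $y=U_k\cdot a_k$. With $m$ as in (7),
$$\ddot q_k-o(1)\frac{\dot q_k^2}{\tilde q_k}\ge\frac{h''}2(U_k\cdot\dot a_k)^2+2mh'\,U_k\cdot\dot a_k\ge\frac{h''}4(U_k\cdot\dot a_k)^2-\frac{4m^2h'^2}{h''}\ge v^2q_k\big(c\,\xi_k^2-C|a_k|^2\big).$$
In particular $\ddot L$ is bounded below on the segment, so Tonelli's theorem allows us to take expectations. By (16), (17) and $w_k\le1$,
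$$\mathbb E\ddot L\ge v^2\bar\varepsilon\Big(\frac{c\beta^2}{8K}-C\max_k|a_k|^2\Big).$$
This is positive for small $\varepsilon_0$, because $\max_k|a_k|=o(1)$. □
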